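\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\mrb}{\textup{MRB}}
\newcommand{\shiftplan}{\textup{\textsc{ShiftPlan}}}

\title{On the Number of Buffers for Rearranging Unlabeled Uniform Cylinders: A Short Proof of the Tight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that rearranges objects on a table by pick-n-place operations may have to park some of them in external buffers. Gao, Feng, and Yu proved that for $n$ unlabeled uniform cylinders, the number of buffers needed at one time is $\Theta(\sqrt n)$ in the worst case. Their upper bound applies the planar separator theorem recursively. We give a short proof that uses no planarity, separator theorem, or recursion: sort the start poses and the goal poses strip by strip, and match the two lists by a cyclic shift. The resulting plan is computed in $O(n\log n)$ time and sends at most $6\sqrt n$ objects to buffers during its \emph{entire} execution. It follows that $n+6\sqrt n$ moves suffice for $n$ unlabeled congruent discs in the lifting model, which improves the $n+O(n^{2/3})$ bound of Bereg and Dumitrescu and matches the order of their $n+\Omega(\sqrt n)$ lower bound. We also give a short proof that $\lfloor\sqrt{n/2}\rfloor$ simultaneous buffers are sometimes necessary.
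\end{abstract}

\section{Introduction}\label{sec:intro}
Anyone who has rearranged cans on a crowded tray knows that a few of them may have to be set aside before the others can be put in place. A robot working with overhand grasps faces the same need, and it has limited room for doing so. The temporary storage locations are called \emph{buffers}. Han et al.~\cite{han} studied the number of \emph{total buffers} of a plan, which counts all objects that are ever stored. Gao, Feng, and Yu~\cite{gfy} introduced the number of \emph{running buffers}, the largest number of objects stored at one time. Its minimum over all plans for an instance, denoted \mrb, determines whether a given amount of storage is enough.

The central structural result of~\cite{gfy} is a tight bound for $n$ uniform cylinders that are \emph{unlabeled}, meaning that any object may go to any goal. Some instances require $\Omega(\sqrt n)$ running buffers, and for every instance a plan with $O(\sqrt n)$ running buffers can be found in polynomial time~\cite[Theorems IV.1 and IV.2]{gfy}.

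In this paper, we prove both halves of this result from first principles. The main contribution is the proof of the upper bound. It consists of one application of the pigeonhole principle, the choice of one extremal overlapping pair, and an area estimate. It also yields a stronger statement: for $n$ unlabeled uniform cylinders, $6\sqrt n$ \emph{total} buffers suffice, and a plan achieving this is found in $O(n\log n)$ time. For the lower bound, we obtain $\mrb\ge\lfloor\sqrt{n/2}\rfloor$ on a checkerboard instance by inspecting a single moment of an arbitrary plan.

\textbf{Related work}. The upper bound in~\cite{gfy} starts from the fact that the overlaps between start and goal poses form a planar graph of maximum degree five. This graph is split recursively with the Lipton--Tarjan separator theorem~\cite{lt}, and the side with the larger surplus of goals is served first. An averaging lemma and an induction over the recursion tree then give the bound $20\sqrt n/(1-\sqrt{2/3})\approx109\sqrt n$. The later accounts~\cite{gfhy,thesis} use the same separator algorithm, and we know of no other proof. These works also contain NP-hardness results and exact algorithms for \mrb, which are independent of the tight bound and are not revisited here.

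Earlier, Bereg and Dumitrescu~\cite{bd} counted moves in the \emph{lifting model}, where a move lifts a disc and puts it at any free position in the plane. For $n$ unlabeled congruent discs, they showed that $n+O(n^{2/3})$ moves always suffice and that $n+\Omega(\sqrt n)$ moves are sometimes necessary. Their algorithm dissects the plane recursively, removes the discs on the cuts, and orders the regions by their surplus of goals. These are the bounds recorded in the survey in~\cite[Sec.~2]{space}, and we are not aware of a later improvement.

Our proof borrows several known ideas. Clearing the objects along a cut before anything else is done in both~\cite{bd} and~\cite{gfy}. Choosing the cheapest translate of a family of equally spaced cuts is the shifting technique of Baker~\cite{baker} and of Hochbaum and Maass~\cite{hm}. Starting a cyclic sequence at an extremal position is the idea behind the cycle lemma of Dvoretzky and Motzkin~\cite{dm}. What we add is the observation that, once the two sorted lists are aligned at an extremal pair, all remaining conflicts lie in one thin rectangle. In the lower bound, the grid pattern and the pairing of adjacent columns come from~\cite{gfy}, and a related grid appears in~\cite{bd}. Stopping at the first completed line is a familiar device for layouts of grid graphs (cf.~\cite{chv}); here it replaces the case analysis of~\cite{gfy}.

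\textbf{Paper organization}. Sec.~\ref{sec:problem} fixes the model. Sec.~\ref{sec:bounds} proves the lower bound and then the upper bound. Sec.~\ref{sec:conclusion} discusses the scope of the argument.

\section{Preliminaries}\label{sec:problem}
We use the model of~\cite{gfy}, specialized to uniform cylinders.

\subsection{Unlabeled Rearrangement with External Buffers}
Seen from above, the $n\ge1$ objects are congruent discs, which we scale to have \emph{diameter} $1$. A pose is identified with the center $z=(x(z),y(z))$ of the disc. An instance consists of $n$ \emph{starts} and $n$ \emph{goals}. Any two starts are at distance at least $1$, and so are any two goals. A start $s$ and a goal $g$ \emph{overlap} if $\|s-g\|<1$.

Initially there is one object at each start. A pick-n-place operation carries one object from its start to a buffer, from its start to an unfilled goal, or from a buffer to an unfilled goal. Buffers lie outside the workspace and cause no collisions. Objects at distinct goals do not collide either. Hence, placing an object at an unfilled goal $g$ is legal exactly when no \emph{other} object remains at a start overlapping $g$.

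A \emph{plan} is a sequence of legal operations that fills every goal. In the unlabeled setting, any object may fill any goal. In the labeled setting, the goal of each object is prescribed.

\subsection{Running Buffers and Total Buffers}
A plan uses $b$ \emph{running buffers} if $b$ is the largest number of objects that are in buffers simultaneously, and \mrb{} is the least such $b$ over all plans. A plan uses $b$ \emph{total buffers} if exactly $b$ objects ever visit a buffer. A plan with $b$ total buffers has $n+b$ operations and uses at most $b$ running buffers.

A start is \emph{vacated} once its object has been picked up. Between two operations, the number of objects in buffers equals
\begin{equation}\label{eq:count}
\#\{\text{vacated starts}\}-\#\{\text{filled goals}\},
\end{equation}
and every start that overlaps a filled goal is vacated.

\section{Lower and Upper Bounds on the Number of Buffers}\label{sec:bounds}
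We first exhibit instances that force $\Omega(\sqrt n)$ running buffers, and then show that $O(\sqrt n)$ total buffers are always enough in the unlabeled setting.

\subsection{A Lower Bound from the Checkerboard}
Let $n\ge2$ and $m=\lfloor\sqrt{n/2}\rfloor$. Take a $2m\times2m$ checkerboard whose cells have side $3/4$. Put a start at the center of each white cell and a goal at the center of each black cell. Centers of the same color are at distance at least $3\sqrt2/4>1$, while the poses in two cells with a common side overlap. To reach $n$ objects, add $n-2m^2$ pairs, each consisting of a start and a goal that overlap, far from the board and from one another.

Divide the board into $m$ \emph{horizontal bands} of two consecutive rows, and also into $m$ \emph{vertical bands} of two consecutive columns. Each horizontal band shares exactly two goals with each vertical band.

\begin{lemma}\label{l:band}
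Between two operations of a plan, a band in which some but not all goals are filled has more vacated starts than filled goals.
\end{lemma}
\begin{proof}
Walk along one row (or column) of the band and return along the other. This orders its poses in a cycle in which starts and goals alternate and consecutive poses overlap. Every filled goal is followed by a vacated start. In addition, there is an unfilled goal for which the next goal on the cycle is filled, and the start between these two is also vacated.
\end{proof}

\begin{theorem}\label{t:lower}
For every $n\ge2$, there is an instance with $n$ uniform cylinders for which $\mrb\ge\lfloor\sqrt{n/2}\rfloor$, both in the unlabeled setting and under every labeling.
\end{theorem}
\begin{proof}
Take any plan for the instance above, and stop it just before the first operation that fills the last goal of some band. By symmetry, assume that this band is horizontal. It has only one unfilled goal and shares two goals with each vertical band, so every vertical band has a filled goal. No band is completely filled yet. By Lemma~\ref{l:band}, each of the $m$ vertical bands contributes at least $1$ to~\eqref{eq:count}. Each added pair contributes at least $0$. Thus, at least $m$ objects are in buffers.
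\end{proof}

\subsection{An Algorithmic Upper Bound from a Cyclic Shift}
Now consider an arbitrary unlabeled instance, and let $k=\lceil\sqrt n\,\rceil$. We select two sets of starts, $B_1$ and $B_2$, whose objects will go to buffers.

\textbf{Cutting into strips}. Each start is at distance less than $1$ from at most two of the vertical lines $x=c$ with $c\in\mathbb Z$. Group these lines into $k$ families according to $c \bmod k$. By the pigeonhole principle, there is a family such that the set $B_1$ of starts at distance less than $1$ from one of its lines satisfies
\begin{equation}\label{eq:b1}
|B_1|\le 2n/k\le2\sqrt n.
\end{equation}
The lines of this family cut the plane into vertical strips of width $k$; each line is assigned to the strip on its right. Number the strips from left to right, and let $\sigma(z)$ be the number of the strip containing $z$. A start outside $B_1$ can only overlap goals in its own strip.

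\textbf{Sorting}. List the starts as $s_0,\dots,s_{n-1}$ and the goals as $g_0,\dots,g_{n-1}$, each in increasing lexicographic order of $(\sigma,y)$, with ties broken arbitrarily. Let $o_i$ be the object initially at $s_i$.

\textbf{Aligning the lists}. Let
\[
E=\{(i,j): s_i\notin B_1 \text{ and } s_i \text{ overlaps } g_j\},
\]
and choose $(p,q)\in E$ with $p-q$ as large as possible. Let $B_2$ consist of the starts $s\notin B_1$ with
\begin{equation}\label{eq:b2}
\sigma(s)=\sigma(s_p)\quad\text{and}\quad y(s_p)-2<y(s)\le y(s_p).
\end{equation}
If $E$ is empty, set $p=q=0$ and $B_2=\emptyset$.

The plan, given in Algo.~\ref{alg:shift}, vacates $B_1\cup B_2$ and then goes once around both lists, beginning at $o_p$ and $g_q$.

\begin{algorithm}
\small
\DontPrintSemicolon
\caption{\shiftplan}\label{alg:shift}
\KwIn{starts and goals of $n$ unlabeled uniform cylinders}
\KwOut{a rearrangement plan}
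Compute $B_1$, the two sorted lists, $(p,q)$, and $B_2$\;
Move every object whose start is in $B_1\cup B_2$ to a buffer\;
\For{$t=0,1,\dots,n-1$}{
Move $o_{(p+t)\bmod n}$, from its start or its buffer, to $g_{(q+t)\bmod n}$\;
}
\end{algorithm}

\begin{lemma}\label{l:legal}
\shiftplan{} fills every goal, and all of its operations are legal.
\end{lemma}
\begin{proof}
The loop handles each object and each goal exactly once: it moves $o_i$ at step $(i-p)\bmod n$ and fills $g_j$ at step $(j-q)\bmod n$. Let $s_i\notin B_1\cup B_2$ overlap $g_j$. It suffices to show that
\begin{equation}\label{eq:time}
(i-p)\bmod n\ \le\ (j-q)\bmod n,
\end{equation}
for then $o_i$ either has left before $g_j$ is filled or is itself the object placed at $g_j$.

Since $(i,j)\in E$, the choice of $(p,q)$ gives $i-p\le j-q$. Both numbers lie strictly between $-n$ and $n$. If both are negative or both are nonnegative, reduction modulo $n$ adds the same amount to each, and~\eqref{eq:time} follows.

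Otherwise, $i<p$ and $q\le j$. Each pair in $E$ lies within one strip, so the sorting gives
\[
\sigma(s_i)\le\sigma(s_p)=\sigma(g_q)\le\sigma(g_j)=\sigma(s_i).
\]
All four poses are therefore in the same strip, where both lists are sorted by height. Overlapping poses differ in height by less than $1$, so
\[
y(s_p)\ge y(s_i)>y(g_j)-1\ge y(g_q)-1>y(s_p)-2.
\]
By~\eqref{eq:b2}, this puts $s_i$ in $B_2$, a contradiction.
\end{proof}

It remains to count the buffered objects.

\begin{theorem}\label{t:upper}
For every instance with $n$ unlabeled uniform cylinders, a plan with at most $6\sqrt n$ total buffers can be computed in $O(n\log n)$ time, with arithmetic operations and comparisons at unit cost. In particular, this plan uses at most $6\sqrt n$ running buffers, and $\mrb\le6\sqrt n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:legal}, \shiftplan{} produces a plan with $|B_1|+|B_2|$ total buffers. The starts in $B_2$ lie in one strip, at distance at least $1$ from both of its sides, and their heights lie in an interval of length $2$. Their discs thus fit in a $(k-1)\times3$ rectangle. The discs have disjoint interiors and area $\pi/4>3/4$ each, so
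\[
|B_2|\le4(k-1)\le4\sqrt n.
\]
Together with~\eqref{eq:b1}, this gives the bound $6\sqrt n$.

For the running time, one pass over the starts counts the starts near each family of lines, and the two lists are sorted in $O(n\log n)$ time. To find $E$, sort the goals by the cell of the unit grid that contains them. A cell holds at most four goals, since each of its quarters holds at most one. Each start is compared only with the goals in its own cell and the eight adjacent cells, which are located by binary search. Hence $E$ has size $O(n)$ and is found in $O(n\log n)$ time. The remaining steps take linear time.\footnote{A unit-cost floor operation is not needed. In each coordinate, sort the $2n$ centers and shrink every gap longer than $1$ to length $1$. This does not change which pairs are at distance less than $1$. After a translation, all coordinates lie in $[0,2n]$, so their floors can be found by binary search.}
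\end{proof}

Theorems~\ref{t:lower} and~\ref{t:upper} show that the worst-case \mrb{} for $n$ unlabeled uniform cylinders is $\Theta(\sqrt n)$. Because the upper bound counts total buffers, it also bounds the number of moves.

\begin{corollary}
In the lifting model in the unbounded plane, any arrangement of $n$ unlabeled congruent discs with disjoint interiors can be transformed into any other in at most $n+6\sqrt n$ moves.
\end{corollary}
\begin{proof}
Run \shiftplan, using as buffers positions that are far from each other and from all starts and goals. Buffered objects move twice, and all others move once.
\end{proof}

Bereg and Dumitrescu~\cite{bd} give, for every $n$, a pair of such arrangements that requires $n+\Omega(\sqrt n)$ lifting moves. The worst-case number of moves is therefore $n+\Theta(\sqrt n)$.

\section{Conclusion and Discussion}\label{sec:conclusion}
We have given an elementary proof of the tight bound of Gao, Feng, and Yu for unlabeled uniform cylinders, in which the separator recursion is replaced by sorting and one cyclic shift. The proof shows that, for these objects, running buffers and total buffers have the same worst-case order $\Theta(\sqrt n)$, although the two can be far apart on a particular instance.

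\shiftplan{} provides a worst-case guarantee and need not attain the \mrb{} of a given instance. It also relies on choosing which object goes to which goal, so it gives no upper bound for the labeled setting. Finally, we have not tried to optimize the constants $1/\sqrt2$ and $6$. What are the best possible constants, and are they the same for running buffers and total buffers?

\begin{thebibliography}{11}

\bibitem{han}
S.~D. Han, N.~M. Stiffler, A.~Krontiris, K.~E. Bekris, and J.~Yu, ``Complexity results and fast methods for optimal tabletop rearrangement with overhand grasps,'' \emph{Int. J. Robotics Research}, vol.~37, 2018.

\bibitem{gfy}
K.~Gao, S.~W. Feng, and J.~Yu, ``On minimizing the number of running buffers for tabletop rearrangement,'' arXiv:2105.06357, 2021.

\bibitem{lt}
R.~J. Lipton and R.~E. Tarjan, ``A separator theorem for planar graphs,'' \emph{SIAM J. Applied Mathematics}, vol.~36, pp.~177--189, 1979.

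\bibitem{gfhy}
K.~Gao, S.~W. Feng, B.~Huang, and J.~Yu, ``Minimizing running buffers for tabletop object rearrangement: Complexity, fast algorithms, and applications,'' arXiv:2304.01764, 2023.

\bibitem{thesis}
K.~Gao, ``Tabletop object rearrangement: Structure, complexity, and efficient combinatorial search-based solutions,'' arXiv:2412.15398, 2024.

\bibitem{bd}
S.~Bereg and A.~Dumitrescu, ``The lifting model for reconfiguration,'' \emph{Discrete \& Computational Geometry}, vol.~35, pp.~653--669, 2006.

\bibitem{space}
D.~Halperin, M.~van Kreveld, G.~Miglioli-Levy, and M.~Sharir, ``Space-aware reconfiguration,'' arXiv:2006.04402, 2020.

\bibitem{baker}
B.~S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol.~41, pp.~153--180, 1994.

\bibitem{hm}
D.~S. Hochbaum and W.~Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol.~32, pp.~130--136, 1985.

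\bibitem{dm}
A.~Dvoretzky and T.~Motzkin, ``A problem of arrangements,'' \emph{Duke Mathematical Journal}, vol.~14, pp.~305--313, 1947.

\bibitem{chv}
J.~Chv\'atalov\'a, ``Optimal labelling of a product of two paths,'' \emph{Discrete Mathematics}, vol.~11, pp.~249--253, 1975.

\end{thebibliography}
\end{document}
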